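\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\abs}{\mathsf{abs}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\dep}{\rightsquigarrow}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Model-theoretic Conservative Extension\\
for HOL with Ad-hoc Overloading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A definition should leave the meaning of unrelated symbols alone.
In higher-order logic (HOL) with ad-hoc overloading this is delicate, because a constant may be used before its instances are defined.
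Gengelbach, Åman Pohjola and Weber showed that a model can be adapted to a new definition or declaration without changing the symbols independent of it, provided that the model interprets specified constants by their witnesses and that all non-definitional axioms are standard ones.
We give a short proof of this theorem.
Such models are exactly the solutions of a well-founded system of local requirements, each of which can be met whatever has been chosen below it, and the old model supplies a partial solution of the new system.
Beyond elementary facts about the semantics, we use only the soundness of the inference rules.
An example shows that the condition on witnesses cannot be dropped.
\end{abstract}

\section{Introduction}

In Isabelle/HOL a polymorphic constant can be declared once and defined piece by piece.
A constant $\mathsf{size}_{\alpha\to\mathsf{nat}}$, say, may receive one definition for lists and, much later, another for Booleans.
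In the meantime it can occur in definitions of other constants and of types.
A new definition may therefore change the meaning of old symbols.

Kunčar and Popescu~\cite{KP19} showed how to construct a model when definitions do not overlap and their \emph{dependency relation} terminates.
Åman Pohjola and Gengelbach~\cite{AG20} corrected and mechanised the construction, and extended it to Arthan's \emph{constant specification}~\cite{Art14}, which introduces constants by a property that given witness terms provably have.

\emph{Model-theoretic conservativity} asks for more than the existence of a model.
Given a model of a theory and an update of that theory, there should be a model of the updated theory that agrees with the given one on all symbols independent of the update.
Following earlier work of Gengelbach and Weber~\cite{GW17}, this was proved by Gengelbach, Åman Pohjola and Weber~\cite{GAW21}.
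Their theorem concerns theories whose non-definitional axioms are among extensionality, choice and infinity, and models in which each specified constant equals its witness.
We call these models \emph{witnessed}.
Their proof modifies the recursive interpretation functions of~\cite{AG20} to return old values on independent symbols, and then verifies the resulting mixture of old and new values.

We prove the same theorem by describing \emph{all} witnessed models of a theory.
We divide the ground symbols into blocks and attach one requirement to each block.
A requirement refers only to its own block and to symbols lower in the dependency order, and it can be met whatever values those symbols have.
The witnessed models are exactly the solutions of this system.
Conservativity follows because an update leaves the requirements of independent symbols unchanged.
Thus the verification of the axioms never has to distinguish old values from new ones.

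Section~\ref{sec:background} fixes the logic and Section~\ref{sec:fragment} the notion of independence.
Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:related} compares the proof with earlier ones.
Our proof has not been mechanised.

\paragraph*{Contributions}
For theories whose non-definitional axioms are among the three standard ones, we obtain the following.
\begin{itemize}
\item We characterise the witnessed models by local requirements (Lemma~\ref{lem:char}).
\item We deduce the conservativity theorem of~\cite{GAW21} for witnessed models by one argument for all kinds of update (Theorem~\ref{thm:main}). It uses no result of~\cite{GAW21} and no earlier model construction.
\item We show by an example that the theorem fails without the witness condition.
\end{itemize}

\section{Background}\label{sec:background}

The logic and its semantics are those of~\cite{AG20,GAW21}, written in ordinary mathematical notation.

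\subsection{Types and terms}

A \emph{type} is a type variable $\alpha$ or an application $k(\sigma_1,\dots,\sigma_n)$ of a type constructor.
\emph{Terms} are simply typed $\lambda$-terms over variables $x_\sigma$ and constants $c_\sigma$.
A \emph{signature} gives each of its type constructors an arity and each of its constants a most general type.
Terms over a signature respect the arities and use constants at instances of these types.
The types $\Bool$ and $\sigma\to\tau$ and the equality constant are \emph{built-in}.
A type, constant or type substitution $\Theta$ is \emph{ground} if it, or each of its values, contains no type variable.

The outermost non-built-in types of a type are given by
\[
\Bool^\bullet=\emptyset,\qquad
(\sigma\to\tau)^\bullet=\sigma^\bullet\cup\tau^\bullet,\qquad
\sigma^\bullet=\{\sigma\}\ \text{ otherwise.}
\]
For a term $t$, the set $t^\bullet$ is the union of $\sigma^\bullet$ over the types $\sigma$ of its constants and variables, binders included.
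The set $t^\circ$ consists of the non-built-in constants $c_\sigma$ in $t$.
For a type we put $\sigma^\circ=\emptyset$.

\subsection{Theory extensions}

A \emph{theory} is a signature with a set of axioms, and $\vdash$ denotes derivability in a theory by the rules of HOL.
A \emph{context} is a finite list of updates, starting with the declarations of $\Bool$, $\to$ and equality.
Each update has one of the following forms, where the given types, terms and derivations belong to the theory built by the preceding updates.
\begin{itemize}
\item A \emph{declaration} adds a fresh type constructor or a fresh constant.
\item An \emph{axiom update} adds a formula to the axioms.
\item A \emph{type definition} takes a closed term $p$ of type $\sigma\to\Bool$ with $\vdash p\,w$ for some $w$.
It adds a fresh constructor $k$ and distinct fresh constants $\abs_{\sigma\to\tau}$ and $\rep_{\tau\to\sigma}$, where $\tau=k(\vec\alpha)$ and $\vec\alpha$ lists the type variables of $p$.
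Its axioms are
\begin{equation}\label{eq:typedef}
\abs\,(\rep\,a)=a,\qquad p\,r=(\rep\,(\abs\,r)=r).
\end{equation}
We call $\tau\equiv p$ a \emph{definition} of the context.
\item A \emph{constant specification} takes constants $c_1,\dots,c_n$ and closed \emph{witnesses} $t_1,\dots,t_n$ of the same respective types.
Every type variable of $t_i$ must occur in the type of $t_i$.
Let $x_i$ be the variable with the name and type of $c_i$.
The update also takes a formula $\varphi$, with free variables among the $x_i$, such that
\[x_1=t_1,\ \dots,\ x_n=t_n\ \vdash\ \varphi.\]
Its axiom is $\varphi[\vec c/\vec x]$, and each $c_i\equiv t_i$ is a \emph{definition} of the context.

Either the $c_i$ have distinct fresh names and are added to the signature, or the specification is \emph{overloading}.
In the latter case each $c_i$ must be an instance of a constant introduced by a declaration, other than equality and the choice constant $@$.
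Moreover, the resulting context must be orthogonal and terminating, as defined in Section~\ref{sec:dep}.
\end{itemize}
The \emph{ground symbols} of a context $C$ are the non-built-in ground types and ground constants over its signature.
We write $G(C)$ for this set, which is the total fragment of~\cite{GAW21}.

The standard context $\mathsf{hol\_ctxt}$ defines the logical constants without overloading, declares $@_{(\alpha\to\Bool)\to\alpha}$ and a type $\ind$, and has the axioms of extensionality, choice and infinity:
\[
(\lambda x.\,f\,x)=f,\qquad
q\,x\Rightarrow q\,(@\,q),\qquad
\exists f_{\ind\to\ind}.\ \mathsf{one\_one}\,f\wedge\neg\,\mathsf{onto}\,f.
\]
A context is \emph{admissible} if each of its axiom updates adds one of these formulas, with the symbols involved introduced as in $\mathsf{hol\_ctxt}$.
If infinity is among them, admissibility also requires that the semantic universe contain an infinite set.

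\subsection{Non-cyclic theories}\label{sec:dep}

The \emph{dependency relation} of a context consists of the pairs
\begin{enumerate}
\item $u\dep v$, for a definition $u\equiv t$ and $v\in t^\bullet\cup t^\circ$;
\item $c_\sigma\dep v$, for a constant $c$ with most general type $\sigma$ and $v\in\sigma^\bullet$;
\item $k(\alpha_1,\dots,\alpha_n)\dep\alpha_i$, for each type constructor $k$, including $\to$.
\end{enumerate}
In each pair, the type variables of the right side occur in the left side.
A \emph{step} leads from $\Theta u$ to $\Theta v$, where $u\dep v$ and $\Theta$ is an arbitrary type substitution.
We write $s<u$ if one or more steps lead from $u$ to $s$, and $s\le u$ if $s<u$ or $s=u$.
A context is \emph{terminating} if there is no infinite chain of steps.
It is \emph{orthogonal} if the left sides of distinct definitions have no common instance.

These properties are checked only at overloading specifications.
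As noted in~\cite{AG20}, this suffices.
We include a proof.

\begin{lemma}\label{lem:term}
Every context is orthogonal and terminating.
\end{lemma}

\begin{proof}
We use induction on the context.
Initially there are no definitions, and every step leads to a proper subexpression.
An overloading specification has both properties as side conditions.
Any other update adds definitions and dependency pairs only with fresh names at the top of their left sides.
In particular it preserves orthogonality.

Suppose that it creates an infinite chain.
No step leads to a fresh constant, so after dropping the first element the chain contains none.
The only new pairs it can then use have left side $k(\vec\alpha)$, where $k$ is the fresh type constructor, if there is one.

Consider the finite set of types of the form $k(\dots)$ that occur in an element of the chain.
In a step from $\Theta u$ to $\Theta v$ the expression $v$ does not contain $k$.
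Hence each such type in $\Theta v$ lies inside $\Theta\alpha$ for a variable $\alpha$ of $v$, and so of $u$.
The set therefore never grows, and when $u=k(\vec\alpha)$ it loses the element $\Theta u$.
Some tail of the chain thus uses only old pairs, contrary to the induction hypothesis.
\end{proof}

\subsection{Semantics}

Values are taken from a fixed universe of sets, as in~\cite{AG20,GAW21}.
We need only a two-element set and closure under products, function spaces and arbitrary subsets.
Choice is available in the metatheory.

An \emph{assignment} $I$ for $C$ gives a value to every symbol in $G(C)$, subject only to the condition that types receive non-empty sets.
It determines a non-empty set $\sem\sigma$ for every ground type, with $\sem\Bool=\{\true,\false\}$ and with $\to$ denoting the full function space.
An assignment is an \emph{interpretation} if $I(c_\sigma)\in\sem\sigma$ for all constants $c_\sigma\in G(C)$.

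Let $\Theta$ be a ground substitution over the signature, and let $v$ be a \emph{valuation}, that is, $v(x_\sigma)\in\sem{\Theta\sigma}$ for all variables.
The value $\sem t_{\Theta,v}$ is defined as follows.
A variable $x_\sigma$ denotes $v(x_\sigma)$.
Equality has its standard meaning, and any other constant $c_\sigma$ denotes $I(c_{\Theta\sigma})$.
Application is function application, with a default value where that is undefined.
For $t$ of type $\tau$, the term $\lambda x_\sigma.\,t$ denotes the graph of $m\mapsto\sem t_{\Theta,v[x_\sigma\mapsto m]}$ intersected with $\sem{\Theta\sigma}\times\sem{\Theta\tau}$.
These clauses make sense for every assignment, even one that is not an interpretation.
For closed terms we omit $v$.

A sequent $H\vdash\varphi$ \emph{holds} in an interpretation if $\varphi$ is true for all $\Theta$ and $v$ that make the members of $H$ true.
A \emph{model} of $C$ is an interpretation in which the axioms of $C$ hold.
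An interpretation is \emph{witnessed} if $I(\Theta c)=\sem t_\Theta$ for every constant definition $c\equiv t$ and every ground $\Theta$.
This is the condition $\mathsf{models\_witnesses}$ of~\cite{GAW21}.

We use three standard facts.
\begin{description}
\item[Typing.]
In an interpretation, $\sem t_{\Theta,v}\in\sem{\Theta\sigma}$ for $t$ of type $\sigma$, by induction on $t$.
\item[Soundness.]
A sequent derivable in a theory holds in every interpretation of its signature in which its axioms hold~\cite[Section~4]{AG20}.
Derivations remain valid when the signature grows, so this also applies to interpretations of a larger signature, with $\Theta$ ranging over that signature.
\item[Standard axioms.]
In a witnessed interpretation the logical constants have their usual meanings, as one sees by evaluating their definitions (cf.~\cite{Pitts93,KAMO16}).
So in an admissible context the three axioms, where present, mean what they say.
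Extensionality always holds.
Infinity holds iff $I(\ind)$ is infinite.
Choice holds iff every ground instance of $@$ denotes a \emph{choice function}, that is, one sending each satisfiable predicate to an element that satisfies it.
\end{description}

\section{Symbol-independent fragment}\label{sec:fragment}

Suppose that $\mathsf{size}$ on $\alpha\ \mathsf{list}$ is defined from $\mathsf{size}$ on $\alpha$.
A later definition of $\mathsf{size}$ on Booleans then affects lists of Booleans, but should not affect lists of numbers.
The independent fragment~\cite{GW17,GAW21} makes this distinction.

Let the context $C'$ arise from $C$ by one update, and let $U$ be the set of symbols that the update \emph{introduces}.
For the declaration or definition of a type, $U=\{k(\vec\alpha)\}$.
For the declaration or specification of constants, $U$ consists of those constants.
In~\cite{GAW21} no preservation of values is claimed for axiom updates.
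We treat them along with the others by taking $U=\{@\}$ for choice, $U=\{\ind\}$ for infinity and $U=\emptyset$ for extensionality.

With $\le$ taken in $C'$, the \emph{independent fragment} is
\[
F=\{\,s\in G(C)\mid \text{there are no $u\in U$ and $\Theta$ with }\Theta u\le s\,\}.
\]
We need just two properties, both immediate from the definition: $F$ contains no instance of a member of $U$, and $F$ is downward closed in $G(C)$.

\paragraph*{Symbols read by a definition}
The link between dependencies and values is the following.
For a type or closed term $e$ and a ground substitution $\Theta$, both over $C$, let
\[
\supp(e,\Theta)=\Theta(e^\circ)\ \cup\bigcup_{\rho\in e^\bullet}(\Theta\rho)^\bullet\ \subseteq\ G(C).
\]

\begin{lemma}\label{lem:supp}
Let $\sigma$ be the type of $e$, or $e$ itself if $e$ is a type.
\begin{enumerate}
\item[(i)] The set $\sem{\Theta\sigma}$, and the value $\sem e_\Theta$ if $e$ is a term, depend only on the restriction of the assignment to $\supp(e,\Theta)$.
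\item[(ii)] If $u\dep v$ for all $v\in e^\bullet\cup e^\circ$, then $s<\Theta u$ for all $s\in\supp(e,\Theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The type $\sigma$ and the types of all subterms of $e$ are built from members $\rho$ of $e^\bullet$ using $\Bool$ and $\to$.
Each $\Theta\rho$ is built in the same way from $(\Theta\rho)^\bullet$.
Apart from these types, the semantic clauses consult only the constants in $\Theta(e^\circ)$.

(ii) One step leads from $\Theta u$ to each $\Theta v$.
From a type $\Theta\rho$, zero or more steps by rule~3 for $\to$ lead to each member of $(\Theta\rho)^\bullet$.
\end{proof}

\section{Model-theoretic Conservativity}\label{sec:main}

We first describe the witnessed models of a single admissible context $C$ and show how to construct them.
Updates return in Section~\ref{sec:theorem}.

\subsection{Local requirements}

For each ground instance $\Theta\tau$ of a defined type, we group the three symbols $\Theta\tau$, $\Theta\abs$ and $\Theta\rep$ into a \emph{block} with \emph{head} $\Theta\tau$.
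Any one of the three determines the other two.
Every remaining ground symbol forms a block by itself and is its head.
The blocks partition $G(C)$.
Writing $h(s)$ for the head of the block of $s$, we have
\begin{equation}\label{eq:head}
h(s)\le s,
\end{equation}
since $\abs\dep\tau$ and $\rep\dep\tau$ by rule~2.

For a set $X$ and a non-empty set $Y$, let
\[
X\triangleleft Y=\begin{cases}X\cap Y&\text{if this is non-empty,}\\ Y&\text{otherwise.}\end{cases}
\]
This is always a non-empty subset of $Y$.
We give each head $u$ a \emph{requirement} on assignments $I$, and a set of \emph{inputs}.
\begin{description}
\item[(R1)] Let $u=\Theta\tau$ for a type definition $\tau\equiv p$, with $p$ of type $\sigma\to\Bool$.
Put $S=\sem{\Theta\sigma}$ and $P=\{x\in S\mid\sem p_\Theta(x)=\true\}$.
We require that $I(\Theta\rep)$ be a bijection from $I(u)$ onto $P\triangleleft S$, with left inverse $I(\Theta\abs)\colon S\to I(u)$.
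The inputs are $\supp(p,\Theta)$.
\item[(R2)] Let $u=\Theta c_\sigma$ for a constant definition $c_\sigma\equiv t$.
We require $I(u)\in\{\sem t_\Theta\}\triangleleft\sem{\Theta\sigma}$.
The inputs are $\supp(t,\Theta)$.
\item[(R3)] Let $u$ be any other type.
If $u=\ind$ and $C$ has the axiom update for infinity, we require that $I(u)$ be infinite.
Otherwise we require nothing.
There are no inputs.
\item[(R4)] Let $u=\Theta c_\sigma$ be any other constant, where $\sigma$ is the most general type of $c$.
We require $I(u)\in\sem{\Theta\sigma}$.
If $c$ is $@$ and $C$ has the axiom update for choice, we also require that $I(u)$ be a choice function.
The inputs are $\supp(\sigma,\Theta)$.
\end{description}
This is unambiguous: by orthogonality at most one definition applies to $u$, and $u$ determines $\Theta$ on all type variables involved.

\begin{lemma}\label{lem:local}
Every input $s$ of a head $u$ satisfies $h(s)<u$.
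The requirement of $u$ concerns only the values of its block and of its inputs.
Whatever values an assignment gives to the inputs, the block can be given values that meet the requirement.
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:supp} and~\eqref{eq:head}.
By termination, the inputs thus lie outside the block.
For (R1), take the set $P\triangleleft S$, its inclusion into $S$, and any retraction of $S$ onto it.
For (R2) and (R4), take an element of the stated non-empty set, and a choice function where one is required.
For (R3), take a non-empty set, infinite where required, which admissibility provides.
\end{proof}

The fallback in $\triangleleft$ is what makes each requirement solvable without any knowledge of the inputs.
The next proof shows that in a solution of the whole system the fallback is never taken.

\begin{lemma}\label{lem:char}
An assignment for an admissible context $C$ is a witnessed model of $C$ if and only if it meets all requirements.
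\end{lemma}

\begin{proof}
Either side implies that every constant lies in its type, so let $I$ be an interpretation.
By typing, (R2) then says $I(u)=\sem t_\Theta$.
Hence the requirements (R2) together say that $I$ is witnessed, and we may assume this too.
Now (R3) and (R4) say exactly that the formulas added by axiom updates hold.
(If choice or infinity is present, then $@$ or $\ind$, respectively, has no definition and so falls under these cases.)

At a given $\Theta$, the axioms~\eqref{eq:typedef} of a type definition say that $\abs$ is a left inverse of $\rep$ and that $P$ is the set of fixed points of $\rep\circ\abs$.
Given the first condition, this set is the range of $\rep$, which is non-empty.
Therefore
\begin{equation}\label{eq:equiv}
\text{the axioms \eqref{eq:typedef} hold at $\Theta$}
\iff
\text{$P\ne\emptyset$ and (R1) holds for $\Theta\tau$.}
\end{equation}
So a witnessed model meets all requirements.

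Conversely, let $I$ meet all requirements.
Keeping $I$ fixed, we show by induction along the list $C$ that the axioms of each update hold in $I$.
Only type definitions and constant specifications remain to be treated.
The axioms of the earlier updates hold by the induction hypothesis.
By soundness, so does the sequent that justified the present update.
Fix a ground $\Theta$.

For a type definition the sequent is $\vdash p\,w$.
Under any valuation the value of $w$ lies in $P$, so~\eqref{eq:equiv} gives the axioms.

For a constant specification, take a valuation with $v(x_i)=I(\Theta c_i)$ for all $i$.
Since $I$ is witnessed, the hypotheses $x_i=t_i$ are true under $v$, and hence so is $\varphi$.
The closed formula $\varphi[\vec c/\vec x]$ replaces each $x_i$ by a constant of the same value, so it is true as well.
\end{proof}

\subsection{Model construction}

Call a set $K$ of heads \emph{closed} if $h(s)\in K$ for every input $s$ of a member of $K$.
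The requirements of the members of a closed set concern only the blocks of that set.

\begin{lemma}\label{lem:extend}
Let $C$ be admissible and let $K$ be a closed set of heads.
Suppose that the blocks of $K$ are given values, non-empty for types, that meet the requirements of the members of $K$.
Then these values extend to a witnessed model of $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:term} the order $<$ is well-founded, so we may give values to the blocks by recursion on their heads $u$.
If $u\in K$, keep the given values.
Otherwise, by Lemma~\ref{lem:local}, the inputs of $u$ already have values and we can choose values for the block that meet its requirement.
The resulting assignment meets all requirements, and Lemma~\ref{lem:char} applies.
\end{proof}

\subsection{Model-theoretic conservativity}\label{sec:theorem}

\begin{theorem}\label{thm:main}
Let an admissible context $C'$ arise from a context $C$ by one update, and let $F$ be the independent fragment of that update.
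For every witnessed model $M$ of $C$ there is a witnessed model of $C'$ that agrees with $M$ on $F$.
\end{theorem}

\begin{proof}
Let $K$ be the set of heads in $F$, and let $u\in K$.
Since $u$ is not an instance of a member of $U$, the update gives it neither a definition nor one of the extra conditions in (R3) and (R4).
So $u$ has the same block, inputs and requirement in $C'$ as in $C$.
The context $C$ is admissible too, and by Lemma~\ref{lem:char} the model $M$ meets this requirement.

Every input $s$ of $u$ has $h(s)\in G(C)$ and $h(s)<u$.
As $F$ is downward closed in $G(C)$, the set $K$ is closed.
Lemma~\ref{lem:extend}, applied to $C'$, gives a witnessed model that agrees with $M$ on the blocks of $K$.
These blocks cover $F$, because $s\in F$ implies $h(s)\in F$ by~\eqref{eq:head}.
\end{proof}

For definitions and declarations this is the conservativity theorem of~\cite[Section~4]{GAW21}, including the preservation of the witness condition.
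For axiom updates that paper obtains a witnessed model of $C'$, and Theorem~\ref{thm:main} adds agreement on $F$ as defined in Section~\ref{sec:fragment}.

\paragraph*{The witness condition is needed}
Assume that the universe contains an infinite set.
Let $C$ extend $\mathsf{hol\_ctxt}$ by declaring $c_\Bool$ and then specifying a fresh $d_\Bool$ by the axiom $c\Rightarrow d$, with witness $\mathsf{True}$.
Take a model of $\mathsf{hol\_ctxt}$, which exists by Lemma~\ref{lem:extend} with $K=\emptyset$.
Giving both $c$ and $d$ the value $\false$ turns it into a model $M$ of $C$ that is not witnessed.

Let $C'$ add the overloading specification $c=\mathsf{True}$, again with witness $\mathsf{True}$.
The witness of $d$ does not depend on $c$, so $d\in F$.
But $d$ is derivable in $C'$, and hence no model of $C'$ agrees with $M$ at $d$.

By soundness, $M$ also shows that $d$ is not derivable in $C$.
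Thus the syntactic counterpart conjectured in~\cite[Section~6]{GAW21}, that a theorem of $C'$ built from independent symbols is a theorem of $C$, fails for constant specification when independence is measured by $\dep$.

\subsection{Consistency}

As in~\cite{KAMO16,GAW21}, a theory is \emph{consistent} if it derives $x_\Bool=x_\Bool$ but not $x_\Bool=y_\Bool$.

\begin{corollary}
Every admissible context is consistent.
In particular, if the universe contains an infinite set, so is every extension of $\mathsf{hol\_ctxt}$ without further axiom updates.
\end{corollary}

\begin{proof}
The first formula is an instance of reflexivity.
Lemma~\ref{lem:extend} with $K=\emptyset$ gives a model.
The second formula does not hold in it, so by soundness it is not derivable.
\end{proof}

\section{Related Work}\label{sec:related}

The set-theoretic semantics of HOL is described by Pitts~\cite{Pitts93}.
Kumar et al.~\cite{KAMO16} mechanise it, together with Arthan's constant specification~\cite{Art14}, and extend models one update at a time in the absence of overloading.
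The subset that solves (R1), and the two appeals to soundness in Lemma~\ref{lem:char}, are their arguments for a single definition.

Wenzel~\cite{Wen97} and Obua~\cite{Obua06} began the study of overloaded definitions.
Kunčar and Popescu~\cite{KP19} introduced dependencies through both types and constants, the ground semantics, and the construction of a model by recursion along dependencies, with a default value for a type whose predicate is empty.
Our Lemma~\ref{lem:extend} is a recursion of this kind.
In~\cite{KP18} they prove proof-theoretic conservativity over initial HOL by unfolding definitions.

Åman Pohjola and Gengelbach~\cite{AG20} supply the dependency rule for type arguments, the lazy semantics and its soundness theorem.
They also use soundness to validate their model.
They build that model by mutually recursive functions, which evaluate each defining term in an interpretation of a \emph{signature fragment} assembled from its dependencies.

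The independent fragment, and the idea of keeping old values on it, are due to Gengelbach and Weber~\cite{GW17}.
They treat equational definitions over a fixed signature, and their proof inherits a faulty lemma, as explained in~\cite{GAW21}.
In~\cite{GW20} they prove model-theoretic and proof-theoretic conservativity for equational definitions using Henkin-style semantics.

The closest work is that of Gengelbach, Åman Pohjola and Weber~\cite{GAW21}, to whom the theorem and the witness condition are due.
Theirs is the only earlier proof in this generality that we know of.
Ours is simpler in three respects.
\begin{itemize}
\item They prove that their particular extension is witnessed and is a model, with recurring case analyses on the update and on membership in the independent fragment.
Here Lemma~\ref{lem:char} gives both properties without mentioning an old model or an independent fragment.
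Being an equivalence, it also extracts all that is needed from the old model.
\item They show that a defined type and its constants $\abs$ and $\rep$ are either all independent or all dependent, a step they describe as non-trivial.
Blocks keep the three values together, so the inequality~\eqref{eq:head} suffices.
\item They prove that the independent fragment is a signature fragment, and compare its versions over the old and the new signature.
Our requirements are solvable even for ill-typed inputs, so the recursion carries no typing invariant and needs no signature fragments.
What remains of that argument is Lemma~\ref{lem:supp}(ii).
\end{itemize}

\section{Conclusion}

The witnessed models of an admissible context are the solutions of a well-founded system of requirements, and every closed partial solution extends to a total one.
Model-theoretic conservativity for these models is the case where the partial solution comes from an old model, and consistency is the case where it is empty.

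The example in Section~\ref{sec:theorem} arises because the dependency relation records the witnesses of a specification but not its formula.
A conservativity theorem for arbitrary models, or a syntactic one for constant specification, would therefore need a different notion of independence or a restriction on specifications.

\end{document}
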